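# On perfect matchings in graphs with no large odd clique minor

Claude

*Autonomous unpublished manuscript*

We show that the perfect matching polytope of an $n$-vertex graph with no odd $K_h$ minor is the projection of a linear system of size at most $n^{h^c}$, where $c$ is an absolute constant. Conversely, a graph with an odd $K_h$ minor has an induced subgraph for which every such system has size $2^{\Omega(\sqrt h)}$. Hence a class closed under induced subgraphs has systems of quasi-polynomial size exactly when its odd clique minors have polylogarithmic order.

*Key words:* Perfect matching polytope, compact systems, extension complexity, odd minors.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges, and let $P(G)$ be the convex hull of the incidence vectors of its perfect matchings. Write $\delta(S)$ for the set of edges leaving $S\subseteq V$. By a theorem of Edmonds (1965), $P(G)$ is the solution set of

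$$x\ge 0,\qquad x(\delta(v))=1\quad\text{for } v\in V, \tag{1.1}$$

$$x(\delta(S))\ge 1\quad\text{for } S\subseteq V,\ |S| \text{ odd}. \tag{1.2}$$

Additional variables can make the description much shorter. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. A system of polynomial size is called *compact*.

Barahona (1993) used triangle inequalities to obtain compact systems for max cut in graphs with no $K_5$ minor and for perfect matching in planar graphs. Gerards (1991) extended the matching theorem to every fixed surface, and his is the closest published result that we know. For bipartite graphs, (1.1) alone suffices (Birkhoff, 1946). In the other direction, Rothvoss (2017) proved that $\operatorname{xc}(P(K_n))=2^{\Omega(n)}$ for even $n$.

We extend Barahona's matching theorem to a class that contains all these positive cases, and we prove a converse. An *odd $K_h$ minor* of $G$ consists of $h$ disjoint trees in $G$ and a proper 2-colouring of each, such that every two trees are joined by an edge whose ends have the same colour. A graph with no $K_h$ minor has no odd $K_h$ minor. Excluding an odd minor is a much weaker condition: the graphs with no odd $K_3$ minor are all the bipartite graphs. Our results are as follows.

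- If $G$ has no odd $K_h$ minor, $h\ge3$, then $\operatorname{xc}(P(G))\le n^{h^c}$ (Theorem 5.2).
- If $G$ has an odd $K_h$ minor, then $\operatorname{xc}(P(G'))\ge 2^{\Omega(\sqrt h)}$ for some induced subgraph $G'$ (Theorem 6.1).

Together they determine which classes closed under induced subgraphs have systems of quasi-polynomial size. For classes closed under taking subgraphs and undoing odd subdivisions, they determine which have compact systems. The results concern perfect matchings and the size of the systems. We make no claim about the time needed to construct them.

Barahona and Gerards both obtain $P(G)$ as a face of a $T$-join polyhedron. That route is not available here. Subdividing every edge of $K_n$ once gives a bipartite graph whose $T$-join polytope, for $T=V(K_n)$, has a face isomorphic to $P(K_n)$. We instead split the slack of (1.2) into nonnegative terms, one for each node of a tree-decomposition. Each term is treated either by Birkhoff's theorem or by triangle inequalities on a small family of parities. The triangle inequalities come from Barahona's paper, and the use of the topology of a surface to control parities goes back to Gerards.

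Section 2 gives the decomposition. Section 3 sets up the parities, and Section 4 bounds their number on a surface with vortices. Section 5 builds the system and Section 6 proves the converse. From Section 2, only the definitions and Theorem 2.6 are used later.

## 2. A decomposition of graphs with no odd $K_h$ minor

Decompositions of these graphs into almost bipartite and almost embeddable pieces are due to Demaine, Hajiaghayi and Kawarabayashi (2010); see also Tazari (2012). We need polynomial bounds and some control over the cliques in each piece, so we derive a suitable version.

A *separation* of $G$ is a pair $(A,B)$ with $A\cup B=V$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A *$K_t$-model* is a family of $t$ disjoint, connected, pairwise adjacent vertex sets, called *branch sets*. We write $N(C)$ for the set of neighbours of $C$ outside $C$.

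Tree-decompositions are rooted. The bag of a node $a$ is $W_a$. Its intersection with the bag of the parent is $Z_a$, which is empty at the root unless stated otherwise. The *torso* at $a$ is obtained from $G[W_a]$ by making cliques of $Z_a$ and of the sets $Z_b$, for the children $b$ of $a$.

A graph is *$\kappa$-almost embeddable* if, after deleting at most $\kappa$ vertices, it can be written as $H_0\cup H_1\cup\dots\cup H_p$, with $p\le\kappa$, as follows.

- $H_0$ is embedded in a surface of Euler genus at most $\kappa$. Surfaces are connected and closed.
- The *vortices* $H_1,\dots,H_p$ are disjoint. There are disjoint closed discs $\Delta_1,\dots,\Delta_p$ such that $\Delta_j$ meets $H_0$ exactly in $V(H_0)\cap V(H_j)$. These vertices $v_{j1},v_{j2},\dots$ lie in this order on its boundary.
- $H_j$ has a path-decomposition $C_{j1},C_{j2},\dots$, with one bag for each $v_{js}$, such that $v_{js}\in C_{js}$ and $|C_{js}|\le\kappa$.

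We quote two theorems.

**Theorem 2.1** (Geelen, Gerards, Reed, Seymour and Vetta, 2009). *There is a constant $c_0$ with the following property. Suppose that $G$ has no odd $K_h$ minor and has a $K_t$-model with $t\ge c_0h^2$. Then there are a set $X$ with $|X|<8h$ and a bipartite block of $G-X$ that meets every branch set disjoint from $X$.*

**Theorem 2.2** (Robertson and Seymour, 2003; bounds by Gorsky, Seweryn and Wiederrecht, 2025). *There is $\kappa=r^{O(1)}$ such that every graph with no $K_r$ minor has a tree-decomposition in which all $|Z_a|\le\kappa$ and all torsos are $\kappa$-almost embeddable.*

We also need a lemma on rooted minors, whose proof follows Robertson and Seymour (1995). For $Z\subseteq V$, a *$Z$-model* is a family of disjoint nonempty sets $D_1,\dots,D_t$ such that

- each $G[D_i]$ is connected, or all its components meet $Z$;
- any two of the sets are adjacent, or both meet $Z$.

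A $K_t$-model is a $Z$-model for every $Z$. A separation $(A,B)$ *cuts off* a $Z$-model if $Z\subseteq A$ and some $D_i$ is disjoint from $A$.

**Lemma 2.3.** *Let $D_1,\dots,D_t$ be a $Z$-model.*

(a) *Let $(A,B)$ have minimum order among the separations that cut it off. Then the sets $D_j\cap B$ form an $(A\cap B)$-model in $G[B]$, and no separation of order less than $|A\cap B|$ cuts off this new model.*

(b) *If $t\ge2|Z|$ and no separation of order less than $|Z|$ cuts it off, then $G$ has a $K_{|Z|}$-model with one vertex of $Z$ in each branch set.*

**Proof.** (a) A set $D_i$ that misses $A$ is connected and is adjacent, in $G[B]$, to every other $D_j$. In particular, all the sets $D_j\cap B$ are nonempty. If $D_j$ meets $A$, then so does each of its components, and hence each component of $G[D_j\cap B]$ meets $A\cap B$. So we have an $(A\cap B)$-model. If $(A',B')$ cuts it off in $G[B]$, then $(A\cup A',B')$ has the same order and cuts off the original model.

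(b) Put $z=|Z|$, assume $z\ge1$, and use induction on $|V|+|E|$. Suppose that a separation $(A,B)$ of order $z$ with $B\ne V$ cuts off the model. By Menger's theorem, $G[A]$ has $z$ disjoint paths from $Z$ to $A\cap B$. Apply (a) and induction to $G[B]$, and extend the branch sets along these paths. We may therefore assume that every separation of order $z$ that cuts off the model has $B=V$, and hence $A=Z$.

Let $e$ be an edge that does not join two different sets $D_i$. If both its ends are in $Z$, delete it; the hypotheses persist. Otherwise contract it. A separation of order less than $z$ that cuts off the model in $G/e$ would lift to one of order $z$ with both ends of $e$ in $A\cap B=Z$, which is impossible. In both cases induction applies.

So assume that every edge joins two different sets $D_i$. Each $D_i$ is then a single vertex or a subset of $Z$. Those outside $Z$ form a clique $K$ with $|K|\ge z$, and $N(Z)\subseteq K$. If a set $Y$ with $|Y|<z$ covered all edges between $Z$ and $K$, then $(Z\cup Y,\,V\setminus(Z\setminus Y))$ would cut off the model. By König's theorem, $Z$ can thus be matched into $K$. The edges of this matching give the branch sets. $\square$

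Call a node $a$ *almost bipartite* if there is a set $X_a$, with $Z_a\subseteq X_a\subseteq W_a$ and $|X_a|\le24h$, such that $G[W_a\setminus X_a]$ is bipartite and $|Z_b\setminus X_a|\le1$ for every child $b$.

**Lemma 2.4.** *Put $\theta=16h$ and $t=\max\{\lceil c_0h^2\rceil,32h\}$. Let $G$ have no odd $K_h$ minor, and let $R\subseteq V$ with $|R|\le\theta$. There is a tree-decomposition with $R$ in the root bag such that, taking $Z_a=R$ at the root, all $|Z_a|\le\theta$, and every node is almost bipartite or has a torso with no $K_{t+\theta}$ minor.*

**Proof.** We use the recursion of Robertson and Seymour (1991), by induction on $|V|$. If $|V|\le\theta$, one bag suffices. Otherwise enlarge $R$ to size $\theta$, and regard $K_t$-models as $R$-models.

*Case 1. Some $K_t$-model is not cut off by any separation of order less than $\theta$.*

Take $X$ from Theorem 2.1, and let $L$ be the vertex set of the bipartite block. The root bag is $R\cup X\cup L$, with $X_a=R\cup X$.

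A component $C$ of $G-X-L$ has at most one neighbour in $L$, so $|X\cup N(C)|\le8h$. Some branch set avoids $X\cup N(C)\cup R$. It meets $L$ and therefore misses $C$. Thus $(C\cup N(C)\cup R,\,V\setminus C)$ cuts off the model, and its order is at least $16h$. This gives $|R\setminus C|\ge8h$, so the set $R_C=N(C)\cup(R\cap C)$ has at most $\theta$ elements.

Apply induction to the smaller graph $G[C\cup N(C)]$ and $R_C$, and attach the result to the root, for each $C$. Since $|R_C\setminus X_a|\le1$, the root is almost bipartite.

*Case 2. Every $K_t$-model is cut off by a separation of order less than $\theta$.*

Choose a minimal set $W\supseteq R$ that is the vertex set of a graph $J\supseteq G[W]$ with these properties:

(i) $G$ has disjoint connected sets $F_v\ni v$, for $v\in W$, such that $F_u$ and $F_v$ are adjacent whenever $uv\in E(J)$;

(ii) for each component $C$ of $G-W$, the set $N(C)$ is a clique of $J$ of size less than $\theta$.

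The choice $W=V$, $J=G$ shows that such a set exists.

Suppose that $J$ has a $K_t$-model. By (i) it lifts to $G$, where it is cut off by some $(A_0,B_0)$ of order less than $\theta$. The sets $\{v:F_v\cap A_0\ne\emptyset\}$ and $\{v:F_v\cap B_0\ne\emptyset\}$ form a separation of $J$, of order less than $\theta$, that cuts off the model. Take such a separation $(A,B)$ of minimum order, and let $J'$ be $J[A]$ with $A\cap B$ made a clique.

By Lemma 2.3, $J'$ satisfies (i). A component of $G-A$ either is a component of $G-W$ or meets $B\setminus A$. In the second case its neighbours lie in $A\cap B$, because successive vertices of $W$ on a path of $G$ are adjacent in $J$. So $J'$ satisfies (ii), contrary to the minimality of $W$.

Thus $J$ has no $K_t$ minor. Take $W$ as the root bag. Its torso minus $R$ is a subgraph of $J$, so the torso has no $K_{t+\theta}$ minor. For each component $C$ of $G-W$, apply induction to $G[C\cup N(C)]$ and $N(C)$, and attach the result to the root. This graph is smaller because it misses a vertex of $R$. $\square$

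We next put the embedded pieces in a convenient form. A *$k$-frame* consists of a simple graph $\Gamma$ embedded in a surface $\Sigma$ of Euler genus at most $k$, at most $k$ vertices of $\Gamma$ called *hubs*, and a set $\beta(v)$ of at most $k$ elements for each vertex $v$. We require:

(F1) for each element $x$ that occurs, the vertices $v$ with $x\in\beta(v)$ induce a connected subgraph;

(F2) every vertex with $|\beta(v)|\ge2$ is a hub or is adjacent to a hub.

For a vertex set, edge or face $Q$, let $\beta(Q)$ be the union of $\beta(v)$ over its vertices. A set $Y$ is *local* if $Y\subseteq\beta(Q)$ for a clique $Q$ of $\Gamma$ all of whose triangles separate $\Sigma$.

**Lemma 2.5.** *Let $H$ be $\kappa$-almost embeddable with at most $n$ vertices. There are a set $X$ with $|X|\le\kappa+3\kappa^3$ and a $\kappa^2$-frame with at most $2n$ vertices in which $Y\setminus X$ is local for every clique $Y$ of $H$.*

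**Proof.** Put the deleted vertices in $X$, and assume that $H=H_0\cup\dots\cup H_p$. Start with $\Gamma=H_0$. In each disc $\Delta_j$ with a nonempty vortex, join consecutive vertices $v_{js},v_{j,s+1}$ by a new path of length two. Add a hub adjacent to all vertices of the resulting path.

For $x\in V(H_j)$, the indices $s$ with $x\in C_{js}$ form an interval. Let $r(x)$ be its last index, and define

$$\beta(v_{js})=\bigcup_{x\in C_{js}}C_{j,r(x)}\ \supseteq\ C_{js}.$$

The middle vertex of a new path receives the intersection of the sets at its two ends. Hubs receive $\emptyset$, and every other vertex $v$ receives $\{v\}$. The indices $s$ with $x\in\beta(v_{js})$ form the union of the interval of $x$ and some intervals that meet it. This gives (F1), and (F2) is clear.

Let $Y$ be a clique of $H$. In each $Y\cap V(H_j)$, repeatedly pick a remaining vertex $x$ with least $r(x)$ and discard the vertices in $C_{j,r(x)}$. The picked vertices have disjoint intervals. Let $Q$ consist of all picked vertices and the vertices of $Y$ that lie in no vortex. No edge of a vortex joins two vertices of $Q$. So if $|Q|\ge2$, then $Q$ is a clique of $H_0$, and $Y\subseteq\beta(Q)$. If $|Q|\le1$, then $Y$ is empty or lies in a single set $\beta(v)$ with $v\in V(H_0)$.

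Finally, suppose that a triangle $T$ of $H_0$ does not separate the surface. Add $\beta(T)$ to $X$ and remove its elements from all the sets $\beta(v)$. Delete the vertices of $T$, cut the surface along $T$, and cap the holes. The Euler genus decreases, (F1) and (F2) persist, and $Y\setminus X$ is still covered by a clique of what remains of $H_0$. After at most $\kappa$ such steps, all triangles of $H_0$ separate. $\square$

**Theorem 2.6.** *There is $k=h^{O(1)}$ such that every $n$-vertex graph with no odd $K_h$ minor has a tree-decomposition with sets $X_a$, where $Z_a\subseteq X_a\subseteq W_a$ and $|X_a|\le k$, in which each node $a$ satisfies one of the following.*

(A) *$G[W_a\setminus X_a]$ is bipartite, and $|Z_b\setminus X_a|\le1$ for every child $b$.*

(B) *There is a $k$-frame with at most $2n$ vertices in which $Y\setminus X_a$ is local for every clique $Y$ of the torso.*

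**Proof.** Apply Lemma 2.4 with $R=\emptyset$. Replace each node $a$ that is not almost bipartite by the decomposition of its torso given by Theorem 2.2. Every clique lies in a bag. We can therefore root this decomposition at a bag containing $Z_a$, and attach each former child $b$ to a bag containing $Z_b$. The new torsos are $\kappa$-almost embeddable, with $\kappa=h^{O(1)}$. Apply Lemma 2.5 to each, and add to its set $X$ the intersection of its bag with the parent's bag. $\square$

## 3. Parities and binary trees

We add sets by symmetric difference. For a finite family $\mathcal Y=(Y_i)_{i\in I}$ of finite sets, consider the vector space over $GF(2)$

$$\Omega(\mathcal Y)=\Big\{(y_i)_{i\in I}:\ y_i\subseteq Y_i,\ |y_i|\text{ even},\ \sum_{i}y_i=\emptyset\Big\}.$$

A set $S$ and a subset $J\subseteq I$ define the linear form

$$\varphi_{S,J}(y)=\sum_{i\in J}|S\cap y_i| \pmod 2.$$

On $\Omega(\mathcal Y)$ we have $\varphi_{S,J}=\varphi_{S,I\setminus J}$.

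A *tree on $I$* is a tree of maximum degree at most three whose set of leaves is $I$. Each edge *displays* the two sets of leaves that it separates. Let $\lambda(\mathcal Y)$ be the least size of a set $\Lambda$ of linear forms on $\Omega(\mathcal Y)$ with the following property:

> For every $S$ there is a tree on $I$ such that $\varphi_{S,J}\in\Lambda$ for all displayed sets $J$.

The tree may depend on $S$, but $\Lambda$ may not. If $|I|\le1$ we put $\lambda(\mathcal Y)=0$. Four remarks will be needed.

**Remark 3.1.** *Deleting a member of $\mathcal Y$ does not increase $\lambda$.*

**Proof.** Restrict the forms to the subspace $y_i=\emptyset$, and prune the trees. $\square$

**Remark 3.2.** *If all the $Y_i$ lie in one set of size $q$, then $\lambda(\mathcal Y)\le2^{q+1}|I|$.*

**Proof.** Use one fixed tree with fewer than $2|I|$ edges. The form depends only on the edge and on the intersection of $S$ with the given set. $\square$

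**Remark 3.3.** *Let $(I_1,I_2)$ partition $I$, and let $Z$ contain every element that occurs on both sides. Let $\mathcal Y_j$ consist of $(Y_i)_{i\in I_j}$ and the additional member $Z$. Then $\lambda(\mathcal Y)\le\lambda(\mathcal Y_1)+\lambda(\mathcal Y_2)$.*

**Proof.** By Remark 3.1 we may assume that both sides are nonempty. For $y\in\Omega(\mathcal Y)$, the set $\sum_{I_1}y_i=\sum_{I_2}y_i$ is an even subset of $Z$. Using it as the additional coordinate gives linear maps $\Omega(\mathcal Y)\to\Omega(\mathcal Y_j)$. Pull back the two sets of forms along these maps. Given $S$, join the two trees by identifying their leaves $Z$. $\square$

**Remark 3.4.** *For bits $(\pi_i)_{i\in I}$, let $\pi(J)\in\{0,1\}$ be the parity of $\sum_{i\in J}\pi_i$. Every tree on $I$ determines a list of pairs $(J,J')$ of displayed sets such that, for all choices of the bits,*

$$\sum_{i\in I}\pi_i-\pi(I)=2\sum_{(J,J')}\pi(J)\pi(J'). \tag{3.1}$$

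**Proof.** Suppress the vertices of degree two, and root the tree at the middle of an edge. At an inner vertex whose two subtrees have leaf sets $J$ and $J'$,

$$\pi(J)+\pi(J')-\pi(J\cup J')=2\pi(J)\pi(J').$$

Add these identities. $\square$

The left side of the last identity is the slack of a triangle inequality. Remark 3.4 is an abstract form of the way Barahona (1993) derives cycle inequalities from triangles.

## 4. Parities on a surface

**Theorem 4.1.** *Let $\mathcal Y=(Y_i)_{i\in I}$ be a family of local sets in a $k$-frame with at most $N$ vertices, $N\ge2$. Then $\lambda(\mathcal Y)\le(|I|+1)\,N^{O(k^3)}$.*

**Proof.** Fix cliques $Q_i$ that show that the $Y_i$ are local. Call a triangle *facial* if it bounds a closed disc whose interior is a face.

*Case 1. Every separating triangle of $\Gamma$ is facial.*

If some $Q_i$ contains four vertices, the discs of their four triangles form a sphere, which must be all of $\Sigma$. Then $\Gamma=K_4$, and Remark 3.2 applies. So assume that all $|Q_i|\le3$.

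Extend $\Gamma$ to a triangulation, allowing parallel edges and leaving the discs of facial triangles untouched. To do so, add an edge if there is none, cut the other faces into open discs by new paths of length two, and join a new vertex in each such disc to all its corners. The result has $O(N+k)$ edges and faces. Every face has three distinct vertices, and every $Q_i$ lies on a face. Give each new vertex, and each vertex with $\beta(v)=\emptyset$, a set consisting of one new element of its own. Then (F1) and (F2) still hold.

Assign each $i$ to a face containing $Q_i$. For each face $f$ in turn, use Remark 3.3 to replace the members assigned to $f$ by the single set $\beta(f)$. By Remark 3.2 the total cost is $2^{3k}\,O(|I|+N+k)$. It remains to treat the family $(\beta(f))_f$, indexed by all faces.

Given $S$, call an edge $e$ *active* if $\beta(e)$ meets both $S$ and its complement. For a set $J$ of faces, let $\partial_SJ$ be the set of active edges that have exactly one of their two faces in $J$.

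*Claim 1. For every $S$ there is a tree on the faces in which every displayed set $J$ has $|\partial_SJ|=O(k^2)$.*

Let $\Gamma_S$ be the spanning subgraph of the dual formed by the active edges. Its maximum degree is at most three. Add to it every vertex $v$ of the triangulation that is a hub or has $|\beta(v)|\ge2$, and join $v$ to its incident faces. The resulting graph $\Gamma_S^+$ is embedded in $\Sigma$.

By (F2), the added vertices and their neighbours are within distance three of a hub in $\Gamma_S^+$. Every other face has three vertices with $|\beta(v)|=1$, so it has zero or two active edges. Hence the components of $\Gamma_S^+$ without a hub are cycles or isolated vertices. In the other components, suppress all vertices at distance more than three from the hubs; these have degree two. Each resulting component has diameter less than $7k$, since a shortest path has at most seven vertices within distance three of any one hub.

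A graph of Euler genus $g$ and diameter $d$ has treewidth $O((g+1)d)$; see Eppstein (2000) and Dujmović, Morin and Wood (2017). Subdividing edges does not raise the treewidth above the larger of its old value and two. So $\Gamma_S$ has treewidth $w=O(k^2)$.

Take a tree-decomposition of $\Gamma_S$ of width $w$ whose tree has maximum degree at most three and has, for each face $f$, a leaf with bag $\{f\}$. Keep the subtree spanned by these leaves. If a tree edge displays $J$, then every edge of $\Gamma_S$ leaving $J$ has an end in the intersection of the two bags at that tree edge. Thus $|\partial_SJ|\le3(w+1)$, which proves Claim 1.

Define the *signature* of $(S,J)$ to be the set of pairs $(e,S\cap\beta(e))$ with $e\in\partial_SJ$.

*Claim 2. The pairs $(S,J)$ with a given signature yield at most $2^k$ different forms $\varphi_{S,J}$.*

A family $(S_f)$, with $S_f\subseteq\beta(f)$, defines the form $y\mapsto\sum_f|S_f\cap y_f|$. Let $\mathcal L$ be the vector space of families such that, for every edge $e$ with faces $f$ and $f'$,

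$$(S_f+S_{f'})\cap\beta(e)\in\{\emptyset,\beta(e)\}.$$

For a family in $\mathcal L$, let $\eta$ be the set of edges for which the second alternative holds. It depends linearly on the family. Fix a vertex $v$ and an element $x\in\beta(v)$. As we walk around $v$, the membership of $x$ in $S_f$ changes exactly at the edges of $\eta$. Therefore $\eta$ has even degree at $v$, and so it lies in the cycle space of the triangulation. The face boundaries span a subspace of the cycle space whose codimension is the Euler genus, which is at most $k$.

Suppose that $\eta$ is a sum of face boundaries. Replace $S_f$ by $\beta(f)\setminus S_f$ for the faces in this sum. The form is unchanged, because each $|y_f|$ is even, and now $\eta=\emptyset$. For $x\in\beta(v)$, all faces around $v$ then agree on whether $x\in S_f$. By (F1), all faces with $x\in\beta(f)$ agree. So there is one set $S^*$ with $S_f=S^*\cap\beta(f)$ for all $f$, and the form equals $|S^*\cap\sum_fy_f|=0$. Consequently the forms defined by $\mathcal L$ make up a space of dimension at most $k$.

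Now $\varphi_{S,J}$ is defined by the family with $S_f=S\cap\beta(f)$ for $f\in J$ and $S_f=\emptyset$ otherwise. For this family, $(S_f+S_{f'})\cap\beta(e)$ equals $S\cap\beta(e)$ if $e\in\partial_SJ$, and it equals $\emptyset$ or $\beta(e)$ for all other edges. The families of two pairs with the same signature thus differ by a member of $\mathcal L$. This proves Claim 2.

The trees of Claim 1 give rise to at most $\big(2^{2k}\,O(N+k)\big)^{O(k^2)}=N^{O(k^3)}$ signatures. With Claim 2, this settles Case 1.

*Case 2. Some separating triangle $T$ is not facial.*

Cut $\Sigma$ along $T$ and cap both sides. We obtain graphs $\Gamma_1$ and $\Gamma_2$, with intersection $T$, on surfaces of Euler genus at most $k$. The triangle $T$ is facial in both. Keep the sets $\beta(v)$, and in $\Gamma_j$ replace each hub outside $\Gamma_j$ by a vertex of $T$. Since $T$ is a clique, both sides are $k$-frames.

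Any other triangle of $\Gamma$ lies in exactly one $\Gamma_j$. It separates the new surface if and only if it separates $\Sigma$, and it stays facial if it was facial.

Assign each $i$ to a side containing $Q_i$. By (F1), an element that occurs on both sides belongs to $\beta(T)$. Remark 3.3, with $Z=\beta(T)$, reduces the problem to one family of local sets in each of the two frames.

This step lowers the total number of nonfacial separating triangles. After at most $N^3$ steps, all the frames fall under Case 1. Each has at most $N$ vertices, and their families have at most $|I|+2N^3$ members in total. Adding the bounds completes the proof. $\square$

## 5. A compact system for perfect matching in graphs with no odd $K_h$ minor

We use the easy direction of the factorization theorem of Yannakakis (1991). Let $\mathcal M$ be the set of perfect matchings of $G$, which we may assume to be nonempty.

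**Lemma 5.1.** *Let $f_1,\dots,f_r:\mathcal M\to\{0,1\}$. Suppose that, for every odd set $S$, the function $M\mapsto|\delta(S)\cap M|-1$ is a nonnegative combination of the $f_j$. Then $\operatorname{xc}(P(G))\le r+m$.*

**Proof.** Let $A$ be the affine hull of the points $(x^M,f_1(M),\dots,f_r(M))$, where $x^M$ is the incidence vector of $M$. Consider the system

$$(x,z)\in A,\qquad x\ge0,\qquad z\ge0. \tag{5.1}$$

Its projection contains $P(G)$. The degree equations hold on $A$. For each odd $S$, so does an equation $x(\delta(S))-1=\sum_j\alpha_jz_j$ with $\alpha\ge0$. Thus the projection satisfies (1.1) and (1.2). $\square$

Since $A$ is spanned by 0–1 points, (5.1) can be written with a number of bits polynomial in $r+m$.

Now let $G$ have no odd $K_h$ minor, and take the decomposition of Theorem 2.6, with $k\ge2$. Let $V_a$ be the set of vertices outside $Z_a$ that occur in the bag of $a$ or of a descendant. Discard the subtrees with $V_a=\emptyset$. The properties in Theorem 2.6 persist, and the tree now has at most $n$ leaves.

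Assign each edge of $G$ to one node whose bag contains its ends. Let $E_a$ be the set of edges assigned to $a$, and let $E_a^*$ be the set assigned to $a$ or a descendant.

For $M\in\mathcal M$, the matching $M\cap E_a^*$ covers exactly $V_a\cup Z_a(M)$, for some $Z_a(M)\subseteq Z_a$. Let $\pi_a(S,M)\in\{0,1\}$ be the parity of $|\delta(S)\cap M\cap E_a^*|$. Then

$$|Z_a(M)|\equiv|V_a|,\qquad \pi_a(S,M)\equiv|S\cap V_a|+|S\cap Z_a(M)|\pmod2. \tag{5.2}$$

The *parts* of $a$ are its children and the edges in $E_a$. We denote the set of parts by $I_a$. For an edge $e$, let $Z_e$ be its set of ends and let $V_e=\emptyset$. Put $Z_e(M)=Z_e$ if $e\in M$ and $Z_e(M)=\emptyset$ otherwise, and put $\pi_e(S,M)=|\delta(S)\cap M\cap\{e\}|$. Then (5.2) holds for every part. The sets $Z_i(M)$, $i\in I_a$, are disjoint, and they cover $W_a\setminus Z_a$.

Define

$$\sigma_a(S,M)=\sum_{i\in I_a}\pi_i(S,M)-\pi_a(S,M).$$

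Note that $\pi_a$ is the parity of the sum. If $S$ is odd, then $\pi_a=1$ at the root, and summing over the nodes gives

$$|\delta(S)\cap M|-1=\sum_a\sigma_a(S,M). \tag{5.3}$$

A node with at most one part has $\sigma_a=0$. There are at most $m+n\le n^2$ other nodes, and each has at most $n^2$ parts.

Fix such a node $a$. The *type* of $M$ is the set of pairs $(i,Z_i(M))$ with $i\in I_a$ and $Z_i(M)\cap X_a\ne\emptyset$. Since the sets $Z_i(M)$ are disjoint, a type has at most $k$ pairs. So there are at most $(1+2^kn^2)^k$ types. As in disjunctive programming (Balas, 1979), we treat them separately.

Fix a type $\tau$ and a matching $M_0$ of that type. For every $M$ of type $\tau$, put

$$Y_i=Z_i\setminus X_a,\qquad y_i(M)=Z_i(M)+Z_i(M_0)\qquad(i\in I_a).$$

Equality of types gives $y_i(M)\subseteq Y_i$. By (5.2), $|y_i(M)|$ is even. Each vertex of $W_a\setminus X_a$ lies in exactly one $Z_i(M)$ and in exactly one $Z_i(M_0)$. Therefore

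$$y(M)\in\Omega(\mathcal Y),\qquad \pi_i(S,M)\equiv\pi_i(S,M_0)+|S\cap y_i(M)|\pmod 2. \tag{5.4}$$

We now find 0–1 functions, independent of $S$, whose cone contains every $\sigma_a(S,\cdot)$ on the matchings of type $\tau$.

*Case 1. The node $a$ satisfies (A).*

Let $F$ be the set of edges of $E_a$ with both ends outside $X_a$. Every part not in $F$ has $|Y_i|\le1$, and hence $y_i(M)=\emptyset$. It follows that $M\cap F$ covers the same set $U$ for all $M$ of type $\tau$. So it is a perfect matching of the fixed bipartite graph $G_\tau$ formed by $U$ and the edges of $F$ inside $U$.

By (5.4), the parts outside $F$ contribute to $\sum_i\pi_i$ a number $\gamma=\gamma(S)$ that does not depend on $M$. Let $\varepsilon\in\{0,1\}$ be the parity of $\gamma+|S\cap U|$. Then

$$\sigma_a(S,M)=\gamma-\varepsilon+|\delta(S)\cap M\cap F|.$$

For every perfect matching $M'$ of $G_\tau$, the number $\gamma+|\delta(S)\cap M'|$ is a nonnegative integer of parity $\varepsilon$. Thus the affine function $\gamma-\varepsilon+x(\delta(S))$ is nonnegative on $P(G_\tau)$. This polytope is defined by (1.1). By Farkas' lemma, the function agrees on it with a nonnegative combination of $1$ and the coordinates $x(e)$. So $m+1$ functions suffice.

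*Case 2. The node $a$ satisfies (B).*

Each $Z_i$ is a clique of the torso, so each $Y_i$ is local. Theorem 4.1 gives a set $\Lambda$ of $n^{O(k^3)}$ forms. Given $S$, take a tree on $I_a$ whose displayed sets have their forms in $\Lambda$, and apply (3.1) to the bits $\pi_i(S,M)$. The left side is $\sigma_a(S,M)$. By (5.4), each $\pi(J)$ on the right equals $\varphi_{S,J}(y(M))$ plus a bit that does not depend on $M$. Each product $\pi(J)\pi(J')$ is therefore the indicator of an event

$$\varphi(y(M))=\varepsilon\ \text{ and }\ \varphi'(y(M))=\varepsilon',\qquad\text{where }\varphi,\varphi'\in\Lambda,\ \ \varepsilon,\varepsilon'\in\{0,1\}.$$

So $4|\Lambda|^2$ functions suffice.

In both cases, extend the functions by zero to the matchings of other types. Collecting them over all nodes and types gives

$$n^2\,(1+2^kn^2)^k\,n^{O(k^3)}=n^{O(k^3)}$$

functions. By (5.3) they satisfy the hypothesis of Lemma 5.1. Since $k=h^{O(1)}$, we have proved the main theorem.

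**Theorem 5.2.** *There is an absolute constant $c$ such that, for every $h\ge3$ and every $n$-vertex graph $G$ with no odd $K_h$ minor,*

$$\operatorname{xc}(P(G))\le n^{h^c}.$$

*In particular, for each fixed $h$, optimum perfect matching in these graphs can be formulated as a linear program of polynomial size.* $\square$

## 6. Graphs with a large odd clique minor

An *odd subdivision* of a graph replaces every edge by a path of odd length. Extension complexity does not increase when we pass to a face or a projection.

**Theorem 6.1.** *If $G$ has an odd $K_h$ minor, then some induced subgraph $G'$ of $G$ satisfies $\operatorname{xc}(P(G'))\ge2^{\Omega(\sqrt h)}$.*

**Proof.** Assume that $h$ is large, and let $q$ be the largest even integer with $11q^2\le h$. Replace each vertex of $K_q$ by a path with $2q-3$ vertices, and attach its $q-1$ edges to the odd positions of the path, one to each. The resulting graph $L_q$ has maximum degree three, fewer than $2q^2$ vertices and fewer than $3q^2$ edges.

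A perfect matching of $L_q$ uses exactly one of the edges attached to each path. Conversely, every perfect matching of $K_q$ extends to one of $L_q$. So $P(L_q)$ projects onto $P(K_q)$. In an odd subdivision of $L_q$, a perfect matching contains the first edge of a subdividing path if and only if it contains the last. Hence the polytope of the subdivision projects onto $P(L_q)$.

We find such a subdivision in $G$. From the trees of the odd minor, reserve one tree $T_u$ for each vertex $u$ of $L_q$, and three trees $A_e,B_e,C_e$ for each edge $e=uv$. Fix a monochromatic edge between every two trees. The edge $e$ will follow one of the routes

$$T_u,\ A_e,\ B_e,\ T_v\qquad\text{or}\qquad T_u,\ A_e,\ C_e,\ B_e,\ T_v.$$

The at most three points at which routes leave $T_u$ do not depend on these choices. Choose a vertex $c_u$ of $T_u$ whose tree paths to these points are disjoint except at $c_u$. Each route for $e$ then gives a path from $c_u$ to $c_v$. One of the two paths has three monochromatic edges and the other has four, so their lengths have different parities. Take the odd one, for every $e$.

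Let $G'$ be induced by the vertices of this odd subdivision. The polytope of the subdivision is a face of $P(G')$. By Rothvoss (2017), $\operatorname{xc}(P(G'))\ge\operatorname{xc}(P(K_q))=2^{\Omega(q)}$. $\square$

For a class $\mathcal G$ of graphs, consider its members with at most $n$ vertices. Let $h_{\mathcal G}(n)$ be the largest order of an odd clique minor in one of them, and let $s_{\mathcal G}(n)$ be the largest value of $\operatorname{xc}(P(G))$ among them.

**Corollary 6.2.** *If $\mathcal G$ is closed under induced subgraphs, then $s_{\mathcal G}(n)\le2^{(\log n)^{O(1)}}$ if and only if $h_{\mathcal G}(n)\le(\log n)^{O(1)}$.*

**Proof.** Theorem 5.2 gives $\log s_{\mathcal G}(n)\le(h_{\mathcal G}(n)+3)^c\log n$. Theorem 6.1 gives $h_{\mathcal G}(n)=O\big(\log^2(s_{\mathcal G}(n)+2)\big)$. $\square$

**Corollary 6.3.** *Let $\mathcal G$ be closed under subgraphs, and suppose that it contains a graph whenever it contains an odd subdivision of that graph. If $h_{\mathcal G}$ is bounded, then $s_{\mathcal G}$ is bounded by a polynomial. Otherwise $s_{\mathcal G}(n)\ge2^{\Omega(\sqrt n)}$.*

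**Proof.** The first assertion is Theorem 5.2. If $h_{\mathcal G}$ is unbounded, the proof of Theorem 6.1 shows that $\mathcal G$ contains $L_q$ for every even $q\ge4$. $\square$

The lower bounds use only faces and projections. A recent preprint (OpenAI, 2026) shows that semidefinite lifts of $P(K_q)$ also have exponential size. With that result in place of Rothvoss's theorem, Theorem 6.1 and both corollaries hold for semidefinite lifts as well.
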